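# The exact rate of leave-a-window-out estimation under slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakul, Muthukumar and Pananjady estimate next-token functionals by leaving a window out, and report a parametric rate for stationary $\beta$-mixing processes that admit a Marton coupling. Their bound gives this rate when $\beta(k)=O(1/k)$. We determine what happens under slower mixing. For $0\le a<1/2$, we construct processes that have a Marton coupling and satisfy $\beta(k)\le k^{-a}$, on which the leave-a-window-out estimator of the surprise probability has squared error at least of order $n^{-(4a+2)/(2a+3)}$. This holds even if an oracle chooses the window after seeing the data and the answer. We prove a matching upper bound, and show that the rate becomes parametric once $a>1/2$. With no assumption on the speed of mixing, the worst-case rate is exactly $n^{-2/3}$, and this guarantee extends to general stable functionals. Finally, we show that the loss belongs to the method: a tuning-free estimator built from dyadic blocks estimates the surprise probability at rate $1/n$, however slowly the process mixes.

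## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process, of which we observe $X^n=(X_1,\dots,X_n)$. A *next-token functional* is a quantity
$$
\theta=\mathbb E\big[f(X_{n+1};\mathbf X_{[n]})\big],
$$
where $\mathbf X_{[n]}$ is the multiset of observed points. The basic example is the *surprise probability* $S_n=\mathbb P(X_{n+1}\notin\mathbf X_{[n]})$, which for independent data is estimated by the Good–Turing rule (Good, 1953).

Nakul et al. (2026) estimate $\theta$ by treating each $X_i$ as a test point and deleting a window of length $\tau$ that starts at $i$. They control the bias by $\beta$-mixing and the variance by a Marton coupling. For the surprise probability, with the coupling constants held fixed, their bound on the mean squared error is of order
$$
\Big(\beta(\tau)+\frac{\tau}{n}\Big)^2+\frac1n. \tag{1}
$$
They show that the resulting rate is minimax optimal for Markov chains. Outside that class, two questions arise.

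**Question 1: Is the estimator parametric whenever both assumptions hold?** The abstract of Nakul et al. announces such a rate. However, when $\beta(k)\asymp k^{-a}$ with $a<1$, the best window in (1) gives only $n^{-2a/(1+a)}$. The shortfall could lie in the analysis, whose bias bound makes no use of the coupling.

**Question 2: If it is not, can another estimator do better?** The known minimax lower bound is of order $1/n$, so it does not settle the matter.

Earlier work on leaving windows out does not answer these questions. Pananjady et al. (2024) introduced the windowed Good–Turing estimator for the stationary missing mass of a Markov chain. Skorski (2026) removed the logarithmic factor from their rate, given a bound on the mixing time. Both works concern geometric mixing. Barber and Pananjady (2025) and Jiang et al. (2026) allow general mixing rates in predictive inference, where the mixing coefficient enters additively, as in (1). To our knowledge, (1) is the best existing guarantee for this estimator under slow mixing, and no lower bound beyond $1/n$ was known for a well-chosen window.

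### 1.1 Contributions and organization

- **Lower bound for all windows.** Theorem 1 constructs processes on which no window achieves squared error below order $n^{-(4a+2)/(2a+3)}$. A single $\beta$-mixing process can force a rate arbitrarily close to $n^{-2/3}$ at infinitely many sample sizes. The answer to Question 1 is therefore negative.

- **General upper bound without a mixing rate.** Theorem 2 shows that $n^{-2/3}$ is always attained for functionals with bounded differences and deletion stability of order $\tau/n$. It requires only that $\beta(k)\le1/2$ at some lag.

- **Matching upper bound.** Theorem 3 matches the lower bound for every $a<1/2$. For the surprise probability, it moves the threshold for the parametric rate from $a=1$ to its true location, $a=1/2$.

- **A minimax estimator.** Theorem 4 answers Question 2 positively for the surprise probability, with an estimator that has no tuning parameter.

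Section 2 gives the setting, and Sections 3 and 4 state the results. Section 5 proves Theorem 1, and Section 6 discusses what remains open. The upper bounds are proved in Appendix A.

### 1.2 Notation

Intervals are sets of integers, and $[n]=[1,n]$. For an index set $I$, we write $X_I$ for the sequence and $\mathbf X_I$ for the multiset of its values. A function of a sequence is *$L$-Lipschitz* if changing one coordinate changes it by at most $L$. Total variation distance is denoted by $\mathsf{TV}$, and the covariance of two events is that of their indicators. The letters $c,C$ denote positive universal constants. The relations $\lesssim$ and $\asymp$ hide such constants, and a subscript indicates any further dependence.

## 2 Background and problem formulation

The state space $\mathcal X$ is standard Borel. In our theorems on the surprise probability it is countable.

### 2.1 Assumptions on the stochastic process

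For $k\ge1$, let $\beta(k)$ be the total variation distance between the law of $(X_{\le0},X_{\ge k})$ and the product of its two marginals. This coefficient is nonincreasing in $k$ and dominates the finite-sample coefficient of Nakul et al. The process is *$\beta$-mixing* if $\beta(k)\to0$.

A *Marton coupling* of a random vector (Marton, 2003; Paulin, 2015, Definition 2.1) is a family of couplings. For any two histories of length $i$ that differ only in coordinate $i$, it couples the two conditional laws of the remaining coordinates. Its mixing matrix $\Gamma$ is upper triangular with unit diagonal, and $\Gamma_{it}$ is the largest probability, over such histories, that the two copies disagree at $t>i$. Following Nakul et al., a vector is *$(\gamma,s)$-Martonizable* if its consecutive blocks of length $s$ admit a Marton coupling with $\|\Gamma\|_{\mathrm{op}}\le\gamma$.

**Assumption 1.** The process is stationary, $X^m$ is $(\gamma,s)$-Martonizable for every $m$, and $\sigma:=\min\{k:\beta(k)\le1/2\}$ is finite.

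We summarize the dependence by
$$
T:=\gamma^2s+\sigma .
$$
A stationary Markov chain has $T\lesssim T_{\mathrm{mix}}$ (Paulin, 2015, Proposition 2.4). Under Assumption 1, Theorem 2.9 of Paulin (2015) states that every $L$-Lipschitz $F$ satisfies
$$
\mathbb P\big(|F(X^m)-\mathbb EF(X^m)|\ge t\big)\le2\exp\Big(-\frac{2t^2}{L^2\gamma^2sm}\Big). \tag{2}
$$

**Definition 1.** For $a\ge0$, let $\mathcal P(a)$ be the class of processes on countable alphabets that satisfy Assumption 1 with $(\gamma,s)=(5/4,1)$ and have $\beta(k)\le\frac12k^{-a}$ for all $k\ge2$.

Every process in $\mathcal P(a)$ has $T<4$.

**Remark 1.** Nakul et al. impose their conditions on $X^{n+1}$ alone. Our lower bound holds in their formulation as well, but our upper bounds use that the trajectory is part of a longer process. Some such condition is necessary. Let $X^n$ be i.i.d. and nonatomic, and let $X_{n+1}$ equal $X_1$ with probability $p\le1/2$ and be a fresh draw otherwise. This finite sequence is stationary, with mixing coefficients at most $1/2$, yet $S_n=1-p$ is not identifiable.

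### 2.2 The estimator and the functional

Put $\mathcal D_i=[i,i+\tau-1]\cap[n]$ and $\mathcal I_i=[n]\setminus\mathcal D_i$. For bounded $f$, the leave-a-window-out estimator is
$$
\widehat\theta(X^n,\tau)=\frac1n\sum_{i=1}^nf(X_i;\mathbf X_{\mathcal I_i}).
$$
We use the two conditions of Nakul et al. without change.

**Assumption 2 (Deletion stability).** We have $\frac1n\sum_{i=1}^n\big|\theta-\mathbb Ef(X_{n+1};\mathbf X_{\mathcal I_i})\big|\le r_f(\tau,n)$.

**Assumption 3 (Bounded differences).** For every $m$ and every $\tau\in[m-1]$, the function $m\,\widehat\theta(\cdot,\tau)$ is $B_f$-Lipschitz on $\mathcal X^m$.

For the surprise probability we denote the estimator by $\widehat S(\tau)$. The *span* of an observed symbol is the distance between its first and last occurrences. Then
$$
n\widehat S(\tau)=\#\{\text{symbols in }X^n\text{ with span less than }\tau\}. \tag{3}
$$
This count is nondecreasing in $\tau$ and $2$-Lipschitz in the data.

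## 3 Limits of leaving a window out

### 3.1 Why every window can fail

We begin with an informal account. Suppose that a fraction $\Delta$ of the tokens are copied exactly $w$ steps later. A window of length at most $w$ leaves these copies in the training set, which lowers the estimate by about $\Delta$. A longer window discards enough data to raise the estimate by about $w/n$. If $\Delta$ is a large multiple of $w/n$, then $\widehat S(\tau)$ jumps over the truth as $\tau$ passes $w$.

The two assumptions limit $\Delta$ in different ways. Mixing requires that most stretches of length $w$ contain no copies, so copies must arrive in rare bursts. The Marton coupling prevents any single token from triggering a large burst.

We meet both constraints by letting a random walk, absorbed at zero, set the copying probability. The walk is a martingale, so one token changes its expected height by $O(1)$. It rarely survives for $w$ steps, but when it does, it produces about $\sqrt w$ copies. This gives $\Delta\asymp\beta(w)/\sqrt w$, and balancing against $w/n$ suggests the exponent
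$$
\kappa(a):=\frac{4a+2}{2a+3}.
$$

### 3.2 The lower bound

**Theorem 1.** *Let $0\le a<1/2$.*

*(a) For every $n\ge n_0(a)$, there is a finitely dependent process in $\mathcal P(a)$, on a finite alphabet, such that*
$$
\mathbb P\Big(\min_{\tau\in[n]}\big(\widehat S(\tau)-S_n\big)^2\ge c\,n^{-\kappa(a)}\Big)\ge\frac12 .
$$

*(b) For every sequence $\epsilon_n\to0$, there is a single $\beta$-mixing process in $\mathcal P(a)$ such that, almost surely,*
$$
\min_{\tau\in[n]}\big(\widehat S(\tau)-S_n\big)^2\ge\epsilon_n\,n^{-\kappa(a)}\qquad\text{for infinitely many }n.
$$

Theorem 1 is proved in Section 5. The minimum is taken separately for each realization, so the theorem covers every data-driven choice of window. It also applies to the nearest-neighbor tail probability of Nakul et al., by placing the symbols far apart on the real line.

The theorem is consistent with inequality (1). It shows that the parametric rate cannot be claimed for this estimator without a condition on the speed of mixing.

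### 3.3 The general upper bound

At $a=0$, Theorem 1 gives $n^{-2/3}$, whereas (1) gives no rate at all. The next result shows that the lower bound is the truth.

**Theorem 2.** *Under Assumptions 1–3, for $n\ge4$ and $1\le\tau\le n/2$,*
$$
\mathbb E\big(\widehat\theta(X^n,\tau)-\theta\big)^2\lesssim\big(B_f+\|f\|_\infty\big)^2\,\frac T\tau+\Big(\|f\|_\infty\frac\tau n+r_f(\tau,n)\Big)^2 .
$$

Theorem 2 is proved in Appendix A.2. If $r_f(\tau,n)=O(\tau/n)$ and $n\ge8T$, then a window $\tau\asymp T^{1/3}n^{2/3}$ gives error $O((T/n)^{2/3})$. Nakul et al. verify the required conditions for the surprise probability, the count surprise probability at a fixed threshold, and the nearest-neighbor tail probability on $\mathbb R$.

## 4 Sharp rates for the surprise probability

### 4.1 The leave-a-window-out estimator

Define
$$
\omega(\tau):=1+\sum_{k=1}^{\tau}\frac{\beta(k)}{\sqrt k}.
$$

**Theorem 3.** *Under Assumption 1, for every $\tau\in[n]$,*
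$$
\mathbb E\big(\widehat S(\tau)-S_n\big)^2\lesssim\frac{T\,\omega(\tau)^2}{\tau^2}+\frac{\tau^2}{n^2}+\frac Tn .
$$

Theorem 3 is proved in Appendix A.4. A window of length $\lceil\sqrt n\rceil$ is thus parametric whenever $\sum_k\beta(k)/\sqrt k<\infty$.

For a fixed $\beta$-mixing process we have $\omega(\tau)=o(\sqrt\tau)$, so the best window has error $o(n^{-2/3})$. Theorem 1(b) shows that no faster rate holds for all such processes.

### 4.2 A dyadic estimator

Let $K_n$ be the number of distinct symbols in $X^n$. For a power of two $M\le n$, form $M$ consecutive blocks of length $\lfloor n/M\rfloor$, starting at time $1$. Let $\Phi_M$ be the number of symbols that occur in exactly two of these blocks. Define
$$
\widetilde S:=\frac1n\bigg(K_n-\sum_{\substack{M=2,4,8,\dots\\M\le n}}\frac{\Phi_M}{M-1}\bigg).
$$

For i.i.d. data with $n$ a power of two, the expectations telescope to the mean of the Good–Turing estimator. The construction resembles multilevel Monte Carlo (Giles, 2008). Short blocks are the most affected by dependence, and they receive the smallest weights.

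**Theorem 4.** *Under Assumption 1, for $n\ge2$,*
$$
\mathbb E\big(\widetilde S-S_n\big)^2\lesssim\frac Tn .
$$

Theorem 4 is proved in Appendix A.5. The rate is optimal in both $T$ and $n$. Indeed, Proposition 1 of Nakul et al. gives the minimax lower bound $T_{\mathrm{mix}}/(1024n)$ over Markov chains when $n\ge2T_{\mathrm{mix}}\ge4$.

**Corollary 1.** *For all large $n$, the minimax risk over $\mathcal P(a)$ is of order $1/n$ for every $a\ge0$, whereas*
$$
\min_{\tau\in[n]}\ \sup_{\mathcal P(a)}\mathbb E\big(\widehat S(\tau)-S_n\big)^2\ \asymp_a\
\begin{cases}n^{-(4a+2)/(2a+3)},&0\le a<1/2,\\ n^{-1},&a>1/2.\end{cases}
$$

*Proof.* For $a<1/2$ we have $\omega(\tau)\lesssim_a\tau^{1/2-a}$. Apply Theorem 3 with $\tau\asymp n^{2/(2a+3)}$, together with Theorem 1(a). For $a>1/2$, take $\tau\asymp\sqrt n$. Theorem 4 gives the minimax upper bound.

The lower bound of order $1/n$ holds already for i.i.d. data, by the usual two-point argument (cf. Rajaraman et al., 2017). Put mass $1/2$ or $1/2+c/\sqrt n$ on one symbol, and spread the rest evenly over $n^2$ symbols. For small $c$, the two sample laws are within total variation $1/2$, while their surprise probabilities differ by $c/\sqrt n+O(1/n)$. ∎

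## 5 Proof of Theorem 1

We construct a process with one or infinitely many scales. We then verify the two dependence conditions and compute the bias.

### Step 1: The construction

Let $j$ range over $\{1\}$ or over $\mathbb N$. The parameters are even lags $8\le w_1<w_2<\cdots$, alphabet sizes $n_j$, and numbers $b_j>0$ with $\sum_jb_j\le1/2$. Set
$$
q_j=2^{-j-2},\qquad\rho_j=\frac{b_j}{3\sqrt{w_j}} .
$$

For each $t\in\mathbb Z$, draw the following variables, all independently:

- a fair sign $\xi_t\in\{-1,1\}$;
- a type $\chi_t$, equal to $j$ with probability $2q_j$, to $-j$ with probability $\rho_j$, and to $0$ otherwise;
- two variables $U_t,V_t$, uniform on $(0,1)$.

Write $D_t=(\xi_t,\chi_t)$. Call $t$ a *$j$-carrier* if $D_t=(1,j)$, which has probability $q_j$. Call $t$ a *$j$-seed* if $\chi_t=-j$.

For each time $r$, define an absorbed random walk by
$$
Z_r(r)=1,\qquad Z_r(t+1)=Z_r(t)+\xi_{t+1}\mathbb I\{Z_r(t)>0\}.
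$$
This walk is a martingale. By the reflection principle, it is still positive after $k$ steps with probability $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Define the *gate*
$$
G_{j,u}=\max\big\{Z_r(u+w_j-2):\ r\in(u,u+w_j/2]\text{ is a }j\text{-seed}\big\},
$$
where the maximum of the empty set is zero. The gate is at most $w_j$ and depends only on $D_{[u+1,u+w_j-2]}$.

A pair $(u,t)$ with $t=u+w_j$ is a *$j$-link*, with source $u$ and target $t$, if
$$
u\text{ and }t\text{ are }j\text{-carriers},\qquad\xi_{u-1}=-1,\qquad\xi_{t-1}=1,\qquad U_t\le\frac{G_{j,u}}{5w_j}. \tag{4}
$$
The sign conditions prevent a position from being both a source and a target. Each position therefore belongs to at most one link.

Finally, assign labels. A position that is not a carrier has label $L_t=0$. The target of a link takes the label of its source. Every other $j$-carrier has the fresh label $L_t=\lceil n_jV_t\rceil$. The observed token is
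$$
X_t=(D_t,L_t).
$$

The process is stationary, and the two ends of a link carry the same token. Let $\mathcal G$ be the $\sigma$-field generated by all the $D_t$ and $U_t$, which determines the links. Given $\mathcal G$, the linked pairs and the unlinked carriers have independent uniform labels.

### Step 2: The dependence conditions

**Lemma 1.** *For $k\ge2$, we have $\beta(k)\le\sum_{j:\,w_j\ge k}b_j$. If all links of some scales are erased from the construction, those scales may be omitted from the sum.*

*Proof.* Build $\widetilde X_{\ge k}$ from the same variables, ignoring all links with source at most $0$. Its conditional law given $\mathcal G$ and $V_{\le0}$ equals the conditional law of $X_{\ge k}$ given $\mathcal G$. That law is determined by $D_{\ge k}$ and the links with both ends at least $k$. It is thus a function of $(D_t,U_t)_{t\ge k-1}$.

On the other hand, $X_{\le0}$ is a function of $(D_t,U_t,V_t)_{t\le0}$. Since $k\ge2$, the sequence $\widetilde X_{\ge k}$ is a copy of $X_{\ge k}$ that is independent of $X_{\le0}$.

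It follows that $\beta(k)$ is at most the probability that some link has source $u\le0$ and target at least $k$. For a $j$-link this requires $w_j\ge k$, $u>-w_j$ and $G_{j,u}>0$. There is then a $j$-seed in $(-w_j,w_j/2]$ whose walk survives for $w_j/2-2\ge w_j/4$ steps. This has probability at most
$$
\tfrac32w_j\rho_j\,(w_j/4)^{-1/2}=b_j.\qquad∎
$$

**Lemma 2.** *For every $m$, the vector $X^m$ is $(5/4,1)$-Martonizable.*

*Proof.* Ignoring links with source at most $0$ does not change the law of $X^m$. After this change, the only variable from before time $1$ that matters is $\xi_0$. It is used at most once, for the possible link with source $1$. We may therefore replace it by a fresh sign drawn at the target time.

Each $X_t$ is now a function of $X^{t-1}$ and of independent randomness drawn at time $t$. Given two histories that differ only at time $i$, use the same randomness at all later times. This is a Marton coupling.

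Fix $t>i$. The copies can disagree at $t$ only if $t$ is a $j$-carrier for some $j$ with $u:=t-w_j\ge1$. We bound the contribution of each $j$.

*Case I: $i\in\{u-1,u,t-1\}$.* A disagreement requires a link in at least one copy, and hence $U_t\le1/5$. The contribution is at most $q_j/5$.

*Case II: all other $i$.* The carrier and sign conditions in (4) are the same in both copies. If neither copy has the link $(u,t)$, the fresh labels at $t$ agree.

If both copies have the link, their labels at $u$ agree, and hence so do those at $t$. For $u<i$ this is immediate. For $u>i$, the condition $\xi_{u-1}=-1$ shows that $u$ is a target in neither copy, so it receives the same fresh label.

The contribution is therefore at most
$$
\frac{q_j}{5w_j}\,\mathbb E|G_{j,u}-G'_{j,u}|,
$$
where primes refer to the second copy. This vanishes unless $u<i\le t-2$.

In that range, let $z$ be the largest height at time $i$ among the walks that enter $G_{j,u}$ and have started by time $i$. Set $z=0$ if there are none. Changing $D_i$ alters one step and possibly one seed, so $|z-z'|\le2$.

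Absorbed walks driven by the same signs preserve their order. Hence
$$
G_{j,u}=\max\{W_z,G^+\},\qquad G'_{j,u}=\max\{W_{z'},G^+\}.
$$
Here $W_z$ is the value at time $t-2$ of the absorbed walk started from $z$ at time $i$, and $G^+$ is the common contribution of later seeds. By order preservation and the martingale property,
$$
\mathbb E|G_{j,u}-G'_{j,u}|\le\mathbb E|W_z-W_{z'}|=|z-z'|\le2 .
$$

Combining the two cases gives $\Gamma_{it}\le g(t-i)$ for a function $g$ with
$$
\sum_{k\ge1}g(k)\le\sum_jq_j\Big(\frac35+w_j\cdot\frac2{5w_j}\Big)\le\frac14 .
$$
All row and column sums of $\Gamma$ are at most $5/4$, and so $\|\Gamma\|_{\mathrm{op}}\le5/4$. ∎

### Step 3: The estimator jumps over the truth

**Lemma 3.** *Fix $j$, and write $(w,n,q,b,\rho)$ for the parameters of that scale. Suppose that*
$$
n\ge\frac{6000\,w^{3/2}}{q^2b}, \tag{5}
$$
*and that every later scale has lag greater than $n$. Put $\delta=q^2w/(12n)$. Then, at sample size $n$,*
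$$
\mathbb E\widehat S(w)\le S_n-\delta\qquad\text{and}\qquad\mathbb E\widehat S(w+1)\ge S_n+\delta .
$$

*Proof.* No link of a later scale has both ends in $[n+1]$. We may erase those links without changing the law of $X^{n+1}$. Lemma 1 then gives $\beta(w+1)=0$.

*The longer window.* Take $\tau=w+1$, which is at most $n/2$ by (5). We use the switching argument of Barber and Pananjady (2025) and Nakul et al., which is exact here.

For $i\le n-\tau$, put $l=n+2-i-\tau$. The pairs $(X_{[1,i]},X_{[i+\tau,n]})$ and $(X_{[l+\tau,n+1]},X_{[1,l-1]})$ consist of independent segments with matching lengths. They have the same law, so
$$
\mathbb P(X_i\notin\mathbf X_{\mathcal I_i})=S_n+p_l,\qquad p_l:=\mathbb P\big(X_{n+1}\in\mathbf X_{\mathcal D_l},\ X_{n+1}\notin\mathbf X_{\mathcal I_l}\big).
$$
For $i>n-\tau$, the probability on the left equals $S_{i-1}$, which lies in $[S_n,1]$ by stationarity.

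The first occurrence of $X_{n+1}$ lies in at most $\tau$ windows, so $\sum_lp_l\le\tau$.

For a lower bound on $p_l$, fix $t\in\mathcal D_l$. With probability at least $q^2(4/5)^3\ge q^2/2$, both $t$ and $n+1$ are $j$-carriers and $U_t,U_{t+w},U_{n+1}$ all exceed $1/5$. Neither position is then linked within $[n+1]$. On this event, given $\mathcal G$, the probability that $t$ is the only occurrence of $X_{n+1}$ in $[n]$ is at least
$$
\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{3n}.
$$
These outcomes are disjoint for different $t$, so $p_l\ge q^2w/(6n)$. Averaging over $i$ yields
$$
\delta\le\mathbb E\widehat S(w+1)-S_n\le\frac{2\tau}n\le\frac{3w}n. \tag{6}
$$

*The density of links.* For $r\in(u,u+w/2]$, let $E_r$ be the event that $r$ is a $j$-seed and that no $j$-seed in $(u,r)$ has a positive walk at time $r$. Then
$$
\mathbb P(E_r)\ge\rho\Big(1-\rho\sum_{1\le k<w/2}k^{-1/2}\Big)\ge\rho\big(1-\rho\sqrt{2w}\big)\ge\frac\rho2 .
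$$
At most one of the variables $\mathbb I\{E_r\}Z_r(u+w-2)$ is positive, so their sum is at most $G_{j,u}$. Moreover, $Z_r(u+w-2)$ has mean one and is independent of $E_r$. Thus $\mathbb EG_{j,u}\ge\rho w/4$.

The conditions in (4) involve independent variables. Therefore
$$
\mathbb P\big((u,u+w)\text{ is a link}\big)=\frac{q^2}4\cdot\frac{\mathbb EG_{j,u}}{5w}\ge\frac{q^2b}{240\sqrt w}.
$$

*The shorter window.* Given a link inside $[n]$, its symbol occurs nowhere else in $X^n$ with probability at least $1/3$. That symbol then has span exactly $w$. There are at least $n/2$ possible sources, so (3) and (5) give
$$
\mathbb E\widehat S(w+1)-\mathbb E\widehat S(w)\ge\frac{q^2b}{1440\sqrt w}\ge\frac{4w}n .
$$
Together with (6), this gives $\mathbb E\widehat S(w)\le S_n-w/n\le S_n-\delta$. ∎

### Step 4: Completing the proof

In the setting of Lemma 3, apply (2) with $L=2/n$ to $\widehat S(w)$ and $\widehat S(w+1)$. Since $\widehat S(\tau)$ is nondecreasing in $\tau$,
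$$
\mathbb P\Big(\min_{\tau\in[n]}|\widehat S(\tau)-S_n|\ge\frac\delta2\Big)\ge1-4e^{-n\delta^2/13}. \tag{7}
$$

For part (a), use one scale, with $n_1=n$ and $b_1=w_1^{-a}/2$. Take $w_1$ to be the largest even integer satisfying (5). For large $n$ we have $w_1\asymp n^{2/(2a+3)}$ and $\delta^2\asymp n^{-\kappa(a)}$. By Lemmas 1 and 2, the process is finitely dependent and belongs to $\mathcal P(a)$. Since $\kappa(a)<1$, the right side of (7) tends to one.

For part (b), use infinitely many scales, with
$$
b_j=2^{-j-1}w_j^{-a},\qquad n_j=\bigg\lceil\frac{6000\,w_j^{3/2}}{q_j^2b_j}\bigg\rceil .
$$
Then $\delta_j^2/4\ge c_jn_j^{-\kappa(a)}$ for some $c_j>0$ that does not depend on the lags. Choose the even lags successively, with $w_j>n_{j-1}$, so large that
$$
\epsilon_{n_j}\le c_j\qquad\text{and}\qquad4e^{-n_j\delta_j^2/13}\le2^{-j}.
$$
By Lemmas 1 and 2, the process belongs to $\mathcal P(a)$ and has $\beta(k)\to0$. By (7) and the Borel–Cantelli lemma, the claimed inequality holds almost surely at $n=n_j$ for all large $j$. ∎

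## 6 Discussion

A Marton coupling improves the bias of the leave-a-window-out estimator as well as its variance. For the surprise probability with $a<1/2$, it reduces the mixing term from $\tau^{-a}$ to $\tau^{-a-1/2}$. Our construction shows that no further reduction is possible. Reaching the parametric rate in this regime requires a different estimator, and combining dyadic scales suffices.

Three questions remain. First, at $a=1/2$, Theorem 3 gives $\log(n)/n$, which leaves a logarithmic gap. Second, for general functionals, we have determined the worst-case rate of the estimator at $a=0$, but not for $0<a<1$. Third, we do not know whether every functional satisfying Assumptions 2 and 3, with $r_f=O(\tau/n)$, can be estimated at the parametric rate under Assumption 1 alone.

## A Proofs

Assumption 1 is in force throughout this appendix.

### A.1 Decoupling lemmas

Let $F$ be a $1$-Lipschitz function of $m$ consecutive observations. Reveal the blocks of the Marton coupling in order, and denote their lengths by $s_l\le s$. The coupling shows that the $k$-th increment of the Doob martingale of $F$ is bounded in absolute value by $d_k=\sum_l\Gamma_{kl}s_l$. This is the argument behind (2). Consequently,
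$$
\operatorname{Var}F\le\sum_kd_k^2\le\gamma^2sm\le Tm. \tag{8}
$$
The same holds for two independent segments of total length at most $m$, by revealing one after the other.

The first part of the next lemma is a form of the blowing-up argument (Marton, 1986). The second part retains the small factor $\beta(k)$.

**Lemma 4.** *Let $I,J$ be intervals contained in an interval of length $m$, with $\min J-\max I\ge k\ge1$. Let $P$ be the law of $(X_I,X_J)$, and let $Q$ be the product of its two marginals. Let $F$ be $1$-Lipschitz.*

*(a) We have $|\mathbb E_PF-\mathbb E_QF|\le8\sqrt{Tm}$.*

*(b) If $F\ge0$ and $0<\epsilon\le1$, then*
$$
|\mathbb E_PF-\mathbb E_QF|\le\epsilon\,\mathbb E_QF+C\beta(k)\sqrt{Tm\log(2/\epsilon)} .
$$

*Proof.* Put $R=\sqrt{Tm}$.

For (a), replace the first $\min\{\sigma,|J|\}$ coordinates of $J$ by a fixed symbol. This changes $F$ by at most $\min\{\sigma,m\}\le R$. The laws of the modified function under $P$ and $Q$ are within total variation $1/2$, and both have variance at most $R^2$.

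Suppose their means differed by more than $6R$. By Chebyshev's inequality, the interval of radius $3R$ around the first mean would have probability at least $8/9$ under $P$ and at most $1/9$ under $Q$. This is impossible, which proves (a).

For (b), we may assume $\beta(k)\le1/2$, since otherwise (a) applies. We claim that under either law, with $\mu$ the corresponding mean and $t\ge1$,
$$
\mathbb E\big(|F-\mu|-(t+2)R\big)_+\le2\mu e^{-t^2/2}. \tag{9}
$$
If $\mu\ge R$, integrate Azuma's bound $\mathbb P(|F-\mu|>uR)\le2e^{-u^2/2}$.

If $\mu<R$, only upper deviations contribute. The Doob martingale is nonnegative, so it reaches level $R$ with probability at most $\mu/R$. When it first does so, its value is at most $2R$. Azuma's inequality, applied from that time, gives
$$
\mathbb P\big(F>(u+2)R\big)\le\frac\mu R\,e^{-u^2/2}.
$$
Integrating over $u\ge t$ proves (9).

Now write $\mu_P,\mu_Q$ for the two means and $\Delta=|\mu_P-\mu_Q|$. Clip $F$ to the interval between the means, enlarged by $(t+2)R$ on each side. By (9) and $\mathsf{TV}(P,Q)\le\beta(k)$,
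$$
\Delta\le\beta(k)\big(\Delta+2(t+2)R\big)+2(2\mu_Q+\Delta)e^{-t^2/2}.
$$
Taking $t=\sqrt{2\log(16/\epsilon)}$ and rearranging gives $\Delta\le\epsilon\mu_Q+6\beta(k)(t+2)R$. ∎

**Lemma 5.** *Consider $M$ consecutive blocks, each of length at most $w$. Making the blocks independent, while preserving their marginal laws, changes the mean of a $1$-Lipschitz function by at most $40M\sqrt{Tw}$.*

*Proof.* Suppose first that $M$ is a power of two. Use Lemma 4(a) to make the two halves independent. Then recurse within each half, conditioning on the other. The total change is at most
$$
\sum_{i\ge1}\frac M{2^i}\cdot8\sqrt{T2^iw}\le20M\sqrt{Tw}.
$$
For general $M$, append unused blocks up to the next power of two. ∎

### A.2 Proof of Theorem 2

Put $B=B_f+\|f\|_\infty$. For $x,y\in\mathcal X^n$, define
$$
H(x,y)=\sum_{i=1}^{n-\tau}f\big(x_i;\{x_1,\dots,x_{i-1},y_{i+\tau},\dots,y_n\}\big).
$$
We show that $H$ is Lipschitz and that it represents both the estimator and the estimand.

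**The Lipschitz property.** Let $\Pi_m(z)=\sum_{i=2}^mf(z_i;\{z_1,\dots,z_{i-1}\})$. For $m\ge2$,
$$
m\,\widehat\theta(z^m,m-1)=f(z_1;\{z_m\})+\Pi_m(z).
$$
By Assumption 3, $\Pi_m$ is $(B_f+2\|f\|_\infty)$-Lipschitz. For the concatenation $z=(x,y)$, we have
$$
2n\,\widehat\theta(z,n+\tau)=H(x,y)+\Pi_{2n}(z)-\Pi_{n-\tau}(z).
$$
Hence $H$ is $4B$-Lipschitz in its $2n$ arguments.

**Two representations.** First,
$$
\big|H(X^n,X^n)-n\widehat\theta(X^n,\tau)\big|\le\tau\|f\|_\infty .
$$
Second, let $X^-=X_{[1-n-\tau,-\tau]}$. The $i$-th term of $H(X^n,X^-)$ evaluates $X_i$ against its $n$ predecessors, with the window $[1-\tau,0]$ deleted. By stationarity its mean is $\mathbb Ef(X_{n+1};\mathbf X_{\mathcal I_l})$, where $l=n+2-i-\tau$. Assumption 2 therefore gives
$$
\big|\mathbb EH(X^n,X^-)-n\theta\big|\le n\,r_f(\tau,n)+\tau\|f\|_\infty .
$$

**Comparing them.** Cut $[n]$ into blocks of length $\tau$, the last possibly shorter. Let $Y$ have independent blocks with the same marginal laws as those of $X^n$. Let $X'$ and $Y'$ be independent copies of $X^n$ and $Y$.

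No block meets both $[1,i]$ and $[i+\tau,n]$. Hence $\mathbb EH(Y,Y)=\mathbb EH(Y,Y')$, term by term. Lemma 5 gives
$$
\big|\mathbb EH(X^n,X^n)-\mathbb EH(Y,Y)\big|+\big|\mathbb EH(Y,Y')-\mathbb EH(X^n,X')\big|\lesssim Bn\sqrt{T/\tau},
$$
and Lemma 4(a) gives
$$
\big|\mathbb EH(X^n,X')-\mathbb EH(X^n,X^-)\big|\lesssim B\sqrt{Tn}.
$$
The absolute bias is thus at most $CB\sqrt{T/\tau}+2\|f\|_\infty\tau/n+r_f(\tau,n)$. By (8), the variance is at most $B_f^2T/n$. ∎

### A.3 A formula for the surprise probability

Discard symbols of probability zero, and define
$$
\pi_x=\mathbb P(X_0=x),\qquad v_x(k)=\mathbb P(x\notin\mathbf X_{[k]}),\qquad h_x(k)=1-v_x(k),\qquad y_x=v_x(\lfloor n/2\rfloor).
$$
Let $u_x(k)=v_x(k)-v_x(k+1)$, the probability that the first positive time at which $x$ occurs is $k+1$. Then $S_n=\sum_xu_x(n)$.

By stationarity, $u_x(k)$ is nonincreasing in $k$, and its sum over $k$ is at most one. This gives the standard bound (see, e.g., Skorski, 2026, Lemma 1)
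$$
u_x(k)\le\min\Big\{\pi_x,\frac1{k+1}\Big\}. \tag{10}
$$
In particular, $|v_x(k)-v_x(l)|\le|k-l|\pi_x$.

Call an event *$x$-local* if it depends only on the positions at which $x$ occurs. A change of one token affects at most two symbols. Any signed sum of indicators, with one $x$-local event for each $x$ in a finite set, is therefore $2$-Lipschitz. Bounds on sums over all symbols follow by taking the supremum over finite sets.

Let $\Lambda(y)=2y^2\log(1/y)$ on $[0,1]$, with $\Lambda(0)=0$. Note that $|\Lambda'|\le2$.

**Lemma 6.** *For $n\ge2$, we have $\big|nS_n-\sum_x\Lambda(y_x)\big|\lesssim\sqrt{Tn}$.*

*Proof.* Consider the occurrence patterns of $x$ in $(-n,0]$ and in $[1,n]$. Let $\eta_x$ be the total variation distance between their joint law and the product of their laws. Applying Lemma 4(a) to a sum of indicators of maximizing events gives $\sum_x\eta_x\lesssim\sqrt{Tn}$.

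Fix $x$, drop it from the notation, and put $m=\lfloor n/2\rfloor$. By stationarity,
$$
|v(k+l)-v(k)v(l)|\le\eta\qquad\text{for }0\le k,l\le n. \tag{11}
$$
For $0\le k<m$, consider the event that $x$ occurs at $k+1$ and nowhere in $[k+1-n,k]$. These events are disjoint. Each has probability $u(n)$ under the joint law and $u(k)v(n-k)$ under the product law. Hence
$$
\Big|m\,u(n)-\sum_{k<m}u(k)v(n-k)\Big|\le2\eta .
$$
By (10) and (11), $|v(n-k)-y\,v(m-k)|\le\pi+\eta$. Therefore
$$
\Big|m\,u(n)-y\sum_{k<m}u(k)v(m-k)\Big|\le3\eta+\pi. \tag{12}
$$

Suppose $y>0$, and put $A=\sum_{k<m}u(k)/v(k)$. Since $v(k)\ge y$, we have $yA\le1$. By (11), $|v(m-k)-y/v(k)|\le\eta/v(k)$. Substituting into (12) gives $|m\,u(n)-y^2A|\le4\eta+\pi$.

Next, $u(k)/v(k)\le\log\big(v(k)/v(k+1)\big)\le u(k)/v(k+1)$. Summing over $k<m$ yields
$$
0\le\log(1/y)-A\le y^{-2}\sum_{k<m}u(k)^2 .
$$
Using (10), we conclude that
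$$
\Big|m\,u(n)-\tfrac12\Lambda(y)\Big|\le4\eta+\pi+\pi\sum_{k<m}\frac1{k+1}.
$$
For $y=0$ this follows directly from (12). Sum over $x$ and use $|n-2m|\le1$. ∎

For a power of two $M\ge1$, define $\Lambda_M(y)=M(1-y^{2/M})\,y^{2-2/M}$, so that $\Lambda_1(y)=1-y^2$. For $M\ge2$, put $\psi_M=\Lambda_{M/2}-\Lambda_M$. Substitution shows that
$$
\Lambda_M(z^{M/2})=M(1-z)z^{M-1},\qquad\psi_M(z^{M/2})=\frac M2(1-z)^2z^{M-2}. \tag{13}
$$

**Lemma 7.** *On $[0,1]$, we have $|\psi_M'|\le8/M$ and $0\le\Lambda_M(y)-\Lambda(y)\le8(1-y)/M$.*

*Proof.* With $k=M/2$ and $y=z^k$,
$$
\psi_M'(y)=-2(1-z)z^{k-1}+2(k-1)(1-z)^2z^{k-2},
$$
where the second term is absent if $k=1$. Binomial probabilities are at most one, so the two terms have sizes at most $2/k$ and $4/k$. They have opposite signs, which proves the first claim.

Since $\psi_M(1)=0$, we obtain $0\le\psi_M(y)\le8(1-y)/M$. The second claim follows by summing over $2M,4M,\dots$, because $\Lambda_M\to\Lambda$ pointwise. ∎

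### A.4 Proof of Theorem 3

We first control the dependence between adjacent blocks, symbol by symbol. We then analyze the number of symbols confined to one block, and finally compare blocks with windows.

Monotonicity of $\beta$ gives
$$
\beta(g)\sqrt g\le\omega(g),\qquad\sum_{\substack{k=1,2,4,\dots\\k\le g}}\beta(k)\sqrt k\le2\omega(g),\qquad\omega(2g)\le2\omega(g). \tag{14}
$$

In the setting of Lemma 4, let $E_x$ and $E'_x$ be $x$-local events on $I$ and $J$ respectively. Then there are $e_x\ge0$ with
$$
|\operatorname{Cov}(E_x,E_x')|\le\epsilon\,\mathbb P(E_x)\mathbb P(E_x')+e_x,\qquad\sum_xe_x\lesssim\beta(k)\sqrt{Tm\log(2/\epsilon)}. \tag{15}
$$
To see this, take the symbols whose absolute covariance exceeds $\epsilon\,\mathbb P(E_x)\mathbb P(E'_x)$, and split them by the sign of the covariance. Apply Lemma 4(b) to $\frac12\sum_x\mathbb I\{E_x\cap E_x'\}$ over finite subsets of each group.

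**Lemma 8.** *Let $A,B$ be adjacent intervals of length $m$, in either order. Let $E_x\subseteq\{x\in\mathbf X_A\}$ be $x$-local events on $A$. For $1\le g\le m$, there are $e_x\ge0$ with*
$$
\big|\operatorname{Cov}(E_x,\{x\in\mathbf X_B\})\big|\le Cg\,\pi_xh_x(m)+e_x,\qquad\sum_xe_x\lesssim\sqrt T\,\omega(g)\,(m/g)^{3/5}.
$$

*Proof.* Take $A=(-m,0]$ and $B=[1,m]$. The other order is symmetric, because (15) is. Split $B$ into $B_0=[1,g)$ and $B_1=[g,m]$. The absolute covariance is at most
$$
\big|\operatorname{Cov}(E_x,\{x\in\mathbf X_{B_1}\})\big|+g\,\pi_xh_x(m)+\mathbb P(x\in\mathbf X_A,\ x\in\mathbf X_{B_0}).
$$
Apply (15) to the first term with $\epsilon=g/m$. It is at most $g\,\pi_xh_x(m)$ plus a remainder, and the remainders sum to at most $C\beta(g)\sqrt{Tm\log(2m/g)}$.

For the last term, cover $A\times B_0$ by the following rectangles, each intersected with $A\times B_0$:

- the rectangle $(-m,1-g]\times B_0$, whose sides are at distance at least $g$;
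- for each power of two $k<g$, the rectangles $(-2k,0]\times[k,2k)$ and $(1-2k,1-k]\times[1,2k)$, whose sides are at distance at least $k$ and lie in an interval of length $4k$.

These cover because a pair $(i,j)$ outside the first rectangle has $\max\{1-i,j\}\in[k,2k)$ for some such $k$.

For each rectangle $I\times J$, inequality (15) with $\epsilon=1$ bounds $\mathbb P(x\in\mathbf X_I,\,x\in\mathbf X_J)$ by $2|J|\pi_xh_x(m)$ plus a remainder. The lengths $|J|$ sum to at most $9g$. Over all rectangles and symbols, the remainders sum to at most
$$
C\sqrt T\Big(\beta(g)\sqrt m+\sum_k\beta(k)\sqrt k\Big).
$$
Conclude using (14) and $\sqrt{r\log(2r)}\lesssim r^{3/5}$ for $r\ge1$. ∎

Let $\phi(M,w)$ be the expected number of symbols that occur in exactly one of $M$ consecutive blocks of length $w$.

**Lemma 9.** *If $M=2^J\ge2$, $w\ge1$ and $0\le n-Mw\le2M$, then*
$$
|\phi(M,w)-nS_n|\lesssim w+M\sqrt T\,\omega(w)+\sqrt{Tn}.
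$$

*Proof.* Fix $x$, and put $p=h_x(w)$ and $z=1-p$. Let $N_j$ be the number of blocks containing $x$ among the first $2^j$, capped at $2$. Let $\bar N_j$ be a $\mathrm{Binomial}(2^j,p)$ variable, also capped at $2$. Let $\Delta_j(x)$ be the total variation distance between their laws, so that $\Delta_0(x)=0$.

**A recursion.** We have $N_{j+1}=\min\{2,N+N'\}$, where $N,N'$ are the capped counts in the two halves. Making the halves independent changes this law by at most
$$
c_j(x):=\sum_{(r,r')\in\{(0,0),(1,0),(0,1)\}}\big|\operatorname{Cov}(\{N=r\},\{N'=r'\})\big| .
$$
After taking complements, each term has the form treated in Lemma 8. Apply that lemma with $m=2^jw$ and $g=g_j:=\lceil2^{-j/2}w\rceil$. This gives
$$
c_j(x)\le Cg_j\pi_xh_x(2^jw)+e_{j,x},\qquad\sum_xe_{j,x}\lesssim2^{9j/10}\sqrt T\,\omega(w). \tag{16}
$$

Now replace the two independent counts by copies of $\bar N_j$, one at a time. The second replacement matters only when the first count is at most one. Hence
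$$
\Delta_{j+1}(x)\le\big(1+\mathbb P(\bar N_j\le1)\big)\Delta_j(x)+c_j(x).
$$

**Solving the recursion.** For $0\le j<J'\le J$, we claim that
$$
\prod_{j<i<J'}\big(1+\mathbb P(\bar N_i\le1)\big)\le\min\Big\{\frac M{2^j},\ \frac C{h_x(2^jw)}\Big\}. \tag{17}
$$
The first bound holds because each factor is at most $2$.

For the second, the factors with $2^ip\le1$ have product at most $\max\{1,1/(2^jp)\}$. This is at most $1/h_x(2^jw)$, by a union bound. The remaining factors have bounded product. Indeed, $\bar N_i\le1$ forces one half of the trials to have no success, so $\mathbb P(\bar N_i\le1)\le2e^{-2^{i-1}p}$.

Unroll the recursion. Use the second bound in (17) on the first term of (16), and the first bound on $e_{j,x}$. For every $J'\le J$ we obtain
$$
\sum_x\Delta_{J'}(x)\lesssim\sum_{j<J}g_j+M\sqrt T\,\omega(w)\sum_{j\ge0}2^{-j/10}\lesssim w+M\sqrt T\,\omega(w).
$$

**Conclusion.** We have $\phi(M,w)=\sum_x\mathbb P(N_J=1)$, and $\mathbb P(\bar N_J=1)=\Lambda_M(z^{M/2})$ by (13). Lemma 7 gives
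$$
|\Lambda_M(z^{M/2})-\Lambda(z^{M/2})|\le4p\le4w\pi_x .
$$
Moreover, $|z^{M/2}-y_x|\le\Delta_{J-1}(x)+M\pi_x$. Since $|\Lambda'|\le2$,
$$
|\mathbb P(N_J=1)-\Lambda(y_x)|\le\Delta_J(x)+2\Delta_{J-1}(x)+(4w+2M)\pi_x .
$$
Sum over $x$ and apply Lemma 6. ∎

**Completing the proof.** The theorem is trivial for $\tau>n/4$, so assume $\tau\le n/4$. First consider a window of the form $w=\lfloor n/M\rfloor$, where $M$ is a power of two with $4\le M\le n$.

Let $W$ count the symbols whose span in $X_{[Mw]}$ is less than $w$. By (3), $|n\widehat S(w)-W|\le M$. Every symbol confined to one block is counted by $W$. Any other symbol counted by $W$ occupies exactly two adjacent blocks.

The expected number of symbols that occupy exactly a pair of blocks $(2l-1,2l)$ is $\phi(M/2,2w)-\phi(M,w)$. For the pairs $(2l,2l+1)$, shift the sample by one block. The same bound then holds up to an additive $w$, which accounts for the symbols in the new last block. Hence
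$$
\phi(M,w)\le\mathbb EW\le2\phi(M/2,2w)-\phi(M,w)+w .
$$
Lemma 9 and (14) now give
$$
|\mathbb E\widehat S(w)-S_n|\lesssim\frac wn+\frac{\sqrt T\,\omega(w)}w+\sqrt{\frac Tn}.
$$

Every $\tau\le n/4$ lies between two windows of this form, both within a factor $3$ of $\tau$. By monotonicity of $\widehat S$ and (14), the same bias bound holds at $\tau$. Finally, (8) bounds the variance by $4T/n$. ∎

### A.5 Proof of Theorem 4

**Variance.** The count $K_n$ is $1$-Lipschitz and each $\Phi_M$ is $2$-Lipschitz. Since $\sum_M1/(M-1)\le2$, the statistic $n\widetilde S$ is $5$-Lipschitz. By (8), $\operatorname{Var}\widetilde S\le25T/n$.

**Bias.** Fix $M$, and put $w=\lfloor n/M\rfloor$ and $z_x=v_x(w)$. For independent blocks, $\Phi_M$ has mean $\sum_x\binom M2(1-z_x)^2z_x^{M-2}$. Lemma 5 and (13) give
$$
\bigg|\frac{\mathbb E\Phi_M}{M-1}-\sum_x\psi_M(z_x^{M/2})\bigg|\lesssim\sqrt{Tw}.
$$
Apply Lemma 5 also to signed sums of the indicators $\mathbb I\{x\notin\mathbf X_{[Mw/2]}\}$. Together with (10), this gives
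$$
\sum_x|z_x^{M/2}-y_x|\le\sum_x|z_x^{M/2}-v_x(Mw/2)|+M\lesssim M\sqrt{Tw}.
$$
Since $|\psi_M'|\le8/M$ by Lemma 7, we obtain
$$
\bigg|\frac{\mathbb E\Phi_M}{M-1}-\sum_x\psi_M(y_x)\bigg|\lesssim\sqrt{\frac{Tn}M}.
$$
These errors sum to at most $C\sqrt{Tn}$ over powers of two.

Next, $\mathbb EK_n=\sum_x(1-v_x(n))$. By (10) and (11), this is within $C\sqrt{Tn}$ of $\sum_x\Lambda_1(y_x)$. Let $M_*>n/2$ be the largest power of two not exceeding $n$. The sum of the $\psi_M$ telescopes, so
$$
\Big|n\,\mathbb E\widetilde S-\sum_x\Lambda_{M_*}(y_x)\Big|\lesssim\sqrt{Tn}.
$$
By Lemma 7, replacing $\Lambda_{M_*}$ with $\Lambda$ changes the sum by at most $(8/M_*)\sum_x(1-y_x)\le8$. Lemma 6 then gives $|\mathbb E\widetilde S-S_n|\lesssim\sqrt{T/n}$, which completes the proof. ∎
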